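# Computing a 3-dimensional Tukey depth region of a regular random sample in time $n^{7/6+\varepsilon}$ with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tukey depth region of $n$ points in $\mathbb R^3$ can have quadratically many facets, and the fastest published algorithms take roughly quadratic time. We show that random data are much easier. Fix a level strictly between zero and the maximal population depth. Let the data be i.i.d. from a density satisfying three regularity conditions, which hold for every log-concave density. Then, except with probability smaller than any power of $1/n$, our algorithm computes the region exactly in time $O(n^{7/6+\varepsilon})$. In dimension $p\ge4$ it gives a halfspace description in time $O(n^{(p-1)(p+2)/(3p)+\varepsilon})$. For $p=3$, an added verification makes the output exact for all data in general position, with expected time $O(n^{4/3+\varepsilon})$ on such samples. For trivariate normal samples, the exponent $7/6$ is optimal in a restricted model, in which groups of observations are compared with groups of facets.

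***Key words:*** Tukey depth region; Exact algorithm; Average-case complexity; Range searching; Lower bound

**Mathematics Subject Classification:** 62G05; 68U05; 68Q25; 60D05

## 1 Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^p$ with empirical distribution $F_n$. The depth of a point $x$, in the sense of Tukey (1975), is
$$d(x,F_n)=\inf_{u\ne0}\frac1n\#\{i:u\cdot X_i\ge u\cdot x\}.$$
Its upper level sets $\mathcal D_\tau=\{x:d(x,F_n)\ge\tau\}$ are nested, affine equivariant convex polytopes. They play the role of interquantile intervals for multivariate data. A typical application needs only a few of them, at fixed levels $\tau$.

Even one region is expensive when $p\ge3$. Paindaveine and Šiman (2012) search the space of directions cone by cone. Liu (2014) searches pair by pair, in time $O(n^3\log n)$ for $p=3$, and Liu, Mosler and Mozharovskyi (2019) extend this approach to all dimensions. Fojtík et al. (2022) show that the fast version of this search can miss facets, and give an exact variant. All these methods list the hyperplanes through $p$ observations that cut off a prescribed number of observations. Liu (2014) stresses that computation is wasted on directions that yield no facet.

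For the center region in $\mathbb R^3$, the case $\tau=1/4$, Agarwal, Sharir and Welzl (2008) obtain time $O(n^{2+\varepsilon})$ and show that the region can have complexity of order $n^2$. Oh and Ahn (2019) reduce the time to $O(n^2\log^4n)$. Little can therefore be gained in the worst case. For random data, Guo, Li and Pei (2020) study the sizes of outer depth contours in the plane.

This paper asks how long one region takes when the data are a sample from a regular distribution and $\tau$ is fixed. For $p=3$ we obtain time $O(n^{7/6+\varepsilon})$ with high probability. We also prove a matching lower bound for normal data in the cover model of Erickson (1996).

The algorithm rests on two facts. First, the facets can be located with about $n^{2/3}$ evaluations of the directional quantile. The reason is that, at every scale, very few directions come close to minimizing the halfspace count at a given point. Second, each evaluation can be done in time about $n^{1/2}$, because near a facet the quantile planes almost pass through a common point.

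Several ideas have precedents. The angular scale $n^{-1/3}$ is that of cube root asymptotics (Kim and Pollard, 1990; Groeneboom, 2011). Refining only near-optimal cells is a standard way to optimize a Brownian path (Grill, Valko and Munos, 2018). Our evaluation procedure is a range searching trade-off in the spirit of Matoušek (1993), whose general bound would give the exponent $5/4$ here. Lower bounds for range searching through volume estimates for random points go back to Chazelle (1989).

Section 2 gives the algorithm and its guarantees. Section 3 compares it with earlier algorithms and with the lower bound. The proofs are in the Appendix.

## 2 Algorithm

Fix $p\ge3$ and $\tau>0$, and put $k=\lceil n\tau\rceil$. Let $q_n(u)$ be the $k$-th largest of the numbers $u\cdot X_i$. Then
$$\mathcal D_\tau=\bigcap_{u\ne0}\{x:u\cdot x\le q_n(u)\}. \tag{1}$$
The following fact is known (Paindaveine and Šiman, 2011). A short proof is in Appendix (A.1).

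**Lemma 1.** *If the observations are in general position and $\mathcal D_\tau$ has interior points, then each facet lies in a hyperplane $\{u\cdot x=q_n(u)\}$ that contains $p$ observations.*

For the analysis, the $X_i$ are i.i.d. with density $f$. Write $F(x,u)=P(u\cdot X_1\ge u\cdot x)$, and let $d(x)=\inf_uF(x,u)$ be the population depth. We assume that for some constants $c,C>0$:

- **(C1)** $f(x)\le Ce^{-c|x|}$ for all $x$.
- **(C2)** $\tau<\sup_xd(x)$, and $f\ge c$ on a bounded open set $U$ containing $\{d\ge\tau\}$.
- **(C3)** $F(x,u+h)+F(x,u-h)-2F(x,u)\le C|h|^2$ whenever $x\in U$, $|u|=1$, $h\perp u$ and $|h|\le1$.

For $0<\tau<\sup d$, these conditions hold for every log-concave density and every finite mixture of nondegenerate normal densities; see Appendix (A.8). The algorithm does not need to know $f$.

**Charts.** Put $m=p-1$. After scaling, permuting coordinates and changing a sign, each direction has the form $(v,1)$ with $v\in[-1,1]^m$. We treat these $2p$ charts separately. In a chart, write $x=(y,z)$ and $X_i=(Y_i,Z_i)$, and set
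$$\ell_x(v)=v\cdot y+z,\qquad \ell_i=\ell_{X_i},\qquad q(v)=q_n((v,1)).$$
Call $v\in[-1,1]^m$ a *facet slope* if $(v,1)$ is an outer normal of a facet.

All cubes are closed dyadic subcubes of $[-1,1]^m$. The *corner* $v_Q$ of a cube $Q$ is its vertex with least coordinates. Its *anchor* $x_Q=(y_Q,z_Q)$ is the unique point for which $\ell_{x_Q}=q$ at $v_Q$ and at the $m$ adjacent vertices.

**Parameters.** Fix $0<\varepsilon<1$ and put
$$\varepsilon_0=\frac{\varepsilon}{4p},\qquad L=\lceil\log^2n\rceil,\qquad M=\lceil n^{\varepsilon_0^2}\rceil,\qquad \eta(r)=L^2\big(\sqrt{r/n}+r^2\big).$$
Let $(a,b)=(1/6,1/3)$ if $p=3$. If $p\ge4$, let
$$a=\frac{p^2-2p-2}{3p(p-2)},\qquad b=\frac{1-a}{p-1}.$$
Let $\beta,\delta,\lambda$ be the smallest integer powers of two that are at least $n^{-a},n^{-1/3},n^{\varepsilon_0}$, respectively. Put $\rho=n^{-b}$ and $w=L^3\beta\rho$.

In each chart, proceed as follows.

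**2.1.** If some $|X_i|>L$, stop. Otherwise give the cube $[-1,1]^m$ the list of all indices and the counter $0$.

**2.2.** Halve the cubes repeatedly until their side is $\beta$. A new cube $Q$ of side $r$ inherits its parent's list and counter, and computes $q(v_Q)$ by selection. It then removes each index with $|\ell_i(v_Q)-q(v_Q)|>2pLr$, adding one to the counter when the difference is positive. Call the resulting list $I_Q$ and counter $k_Q$. The cubes of side $\beta$ are called *blocks*.

**2.3.** Compute the anchor of each block $B$, and discard $B$ if $|y_B|>L$. Otherwise sort $I_B$ as in Appendix (A.3). A *query* at $v\in B$ then returns $q(v)$ and all $i\in I_B$ with $|\ell_i(v)-q(v)|\le w/2$, provided that $|q(v)-\ell_{x_B}(v)|\le p\eta(\beta)$. If this condition fails, the query reports it and the block is abandoned.

**2.4.** Divide the remaining blocks into cubes of side $\delta$ and find their anchors by queries. Divide each of these into *active* cubes of side $\delta/\lambda^2$.

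**2.5.** While there is an active cube of side $R\ge\lambda/n$, divide it into $\lambda^m$ equal subcubes. Let $Q$ be its ancestor of side $\delta$. At the corner $v$ of each subcube, compute $q(v)-v\cdot y_Q$ by a query. Replace the active cube by the $M$ subcubes with the smallest values.

**2.6.** For each remaining active cube $Q$, of side $R$, use a query to list the indices with $|\ell_i(v_Q)-q(v_Q)|\le2pLR$. For every $p$ of them, find the hyperplane through the observations. If it has a normal $(v,1)$ with $v\in Q$, query $q(v)$ and output the halfspace $\{x:\ell_x(v)\le q(v)\}$.

Time is measured on a real RAM with square roots and rounding. An event holds *with overwhelming probability* if it fails with probability $O(n^{-A})$ for every fixed $A$. See Appendix (A.5) for the proof of the next two statements.

**Theorem 1.** *Assume (C1)–(C3). With overwhelming probability, the algorithm outputs $O(n^{(p-1)/3+\varepsilon})$ halfspaces whose intersection is exactly $\mathcal D_\tau$, in time $O(n^{e_p+\varepsilon})$, where*
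$$e_3=\frac76,\qquad e_p=\frac{(p-1)(p+2)}{3p}\quad(p\ge4).$$

**Corollary 1.** *Assume (C1)–(C3) and $p=3$. With overwhelming probability, $\mathcal D_\tau$ has $O(n^{2/3+\varepsilon})$ vertices, edges and facets, and all of them are found in time $O(n^{7/6+\varepsilon})$.*

On atypical data Step 2.5 may lose a facet. In three dimensions this can be detected in subquadratic time; see Appendix (A.6).

**Theorem 2.** *For $p=3$ there is a deterministic algorithm that returns $\mathcal D_\tau$ for every data set in general position. Under (C1)–(C3), its expected running time is $O(n^{4/3+\varepsilon})$.*

## 3 Comparisons

### 3.1 Earlier algorithms

Table 1 lists exponents of $n$, ignoring logarithms and $\varepsilon$. The earlier bounds hold for arbitrary data in general position, whereas ours require (C1)–(C3).

**Table 1.** Exponents of the time needed for one region.

| Method | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
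|---|---|---|---|---|
| Exhaustive ridge search (Liu et al., 2019) | 3 | 4 | 5 | 6 |
| Center region (Oh and Ahn, 2019) | 2 | – | – | – |
| Theorem 2 (always exact, expected time) | 4/3 | – | – | – |
| Theorem 1 (overwhelming probability) | 7/6 | 3/2 | 28/15 | 20/9 |

### 3.2 A lower bound

For $p=3$ the output is smaller than the input, so one might hope for linear time. The obstacle is the cost of establishing which observations lie beyond each facet.

A *rectangle* is a pair $(\mathcal A,\mathcal B)$, consisting of a set of facets and a set of observations, such that every member of $\mathcal B$ lies strictly beyond the plane of every member of $\mathcal A$. A *cover* is a family of rectangles that together contain every pair formed by a facet and an observation strictly beyond its plane. Its *size* is $\sum(|\mathcal A|+|\mathcal B|)$.

Such covers are used by Erickson (1996). Suppose that an algorithm settles all these pairs by comparing groups of observations with groups of planes, and pays one unit for each member of a group. Then its cost is at least the size of a cover. See Appendix (A.7) for the proof of the following theorem.

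**Theorem 3.** *Let the sample be nondegenerate trivariate normal, and fix $0<\tau<1/2$. With overwhelming probability, every cover has size at least $n^{7/6}/\log^7n$, and some cover has size $O(n^{7/6+\varepsilon})$.*

The small cover is read off from our algorithm. In this model the exponent $7/6$ cannot be improved, even if the facets are supplied in advance.

## 4 Concluding remarks

For regular random data and a fixed level, a Tukey region can be found without listing the critical hyperplanes. The resulting time is subquadratic up to dimension five.

Theorem 3 is not a lower bound for arbitrary algorithms, and we prove no matching bound for $p\ge4$. We also do not know whether the verification in Theorem 2 can be done in time $n^{7/6+\varepsilon}$. The results are asymptotic: the parameters were chosen to simplify the proofs, and no implementation is reported.

## Appendix

Throughout, $n$ is sufficiently large. The constants $c,C>0$ may depend on $p,f,\tau,\varepsilon$ and may change from line to line. Put
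$$N(x,v)=\#\{i:\ell_i(v)\ge\ell_x(v)\}.$$
Then $N(x,v)\ge k$ for all $v$ when $x\in\mathcal D_\tau$.

### (A.1) Proof of Lemma 1, and the typical event

Choose $x$ in the relative interior of a facet and outside the affine hull of any $p-1$ observations. By (1) and continuity, $u\cdot x=q_n(u)$ for some unit vector $u$. This $u$ must be the facet normal. Fewer than $k$ observations lie strictly beyond the hyperplane. If fewer than $p$ lay on it, a small rotation about $x$ would move all of those to the inner side. Then $x\notin\mathcal D_\tau$, a contradiction. $\square$

Now assume (C1)–(C3). The function $d$ is continuous and vanishes at infinity. Hence $K=\{d\ge\tau'\}$ is a compact subset of $U$ for some $\tau'\in(0,\tau)$. Let $\mathcal G$ be the event that the observations are in general position, that all $|X_i|\le L$, and that
$$\big|\#\{i:X_i\in A\}-nP(A)\big|\le\sqrt{LnP(A)}+L \tag{2}$$
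for every intersection $A$ of at most $2p$ open or closed halfspaces.

For a class of finite VC dimension, the relative Vapnik–Chervonenkis inequalities bound the left side of (2) by $C(\sqrt{nP(A)t}+t)$, with $t=\log(n/\alpha)$. The bound holds simultaneously for all $A$ with probability at least $1-\alpha$ (Boucheron, Bousquet and Lugosi, 2005, Section 5). Together with (C1), this shows that $\mathcal G$ has overwhelming probability. On $\mathcal G$ the sample depth converges uniformly to $d$. Thus $\mathcal D_\tau\subset K$, and $\mathcal D_\tau$ has interior points.

We use three elementary probability bounds. By (C1), a slab of width $s$ has probability at most $Cs$. Also by (C1), the symmetric difference of two halfspaces with a common boundary point in $U$, and with normals at angle $r$, has probability at most $Cr$. By (C2), a slab of small width $s$ whose boundary meets $K$ has probability at least $cs$.

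Finally, (C3) extends, with another constant, to all $|u|\ge1$ and $|h|\le1/2$. Write $h=\alpha u+h'$ with $h'\perp u$. Then $u\pm h$ is a positive multiple of $u\pm h'/(1\pm\alpha)$, which is within $C|h|^2$ of $u\pm h'$. The second bound above gives the claim.

### (A.2) The quantile function near a facet

**Lemma 2.** *On $\mathcal G$, let $1/n\le r\le\beta$, $v_0\in[-1,1]^m$ and $|v-v_0|_\infty\le r$. For every $x\in\mathcal D_\tau$,*
$$N(x,v)-k\le2\big(N(x,v_0)-k\big)+C\big(nr^2+L\sqrt{nr}\big). \tag{3}$$
*If $v_0$ is a facet slope and $x$ belongs to that facet, then*
$$0\le q(v)-\ell_x(v)\le\eta(r). \tag{4}$$

*Proof.* Put $v'=2v_0-v$. Each of $N(x,v)-N(x,v_0)$ and $N(x,v')-N(x,v_0)$ is a difference of counts in two wedges of probability at most $Cr$. By (2) and (C3),
$$N(x,v)+N(x,v')-2N(x,v_0)\le C\big(nr^2+L\sqrt{nr}\big).$$
Since $N(x,v')\ge k$, we obtain (3).

For a facet, $N(x,v_0)\le k-1+p$. Hence (3) gives $N(x,v)-k=o(n\eta(r))$. On the other hand, $n\eta(r)\ge L^2$, so by (2) at least $cn\eta(r)$ indices satisfy $0\le\ell_i(v)-\ell_x(v)\le\eta(r)$. Thus fewer than $k$ of the values $\ell_i(v)$ exceed $\ell_x(v)+\eta(r)$. This is the upper bound in (4). The lower bound follows from (1). $\square$

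Suppose that a cube $Q$ of side $r\in[1/n,\beta]$ contains a facet slope, and let $x=(y,z)$ lie on that facet. Applying (4) at the vertices that define the anchor gives
$$|y_Q-y|_\infty\le\eta(r)/r,\qquad |q-\ell_{x_Q}|\le p\eta(r)\ \text{ on }Q. \tag{5}$$
We also record that $\eta(r)\le2L^2r^2$ for $r\ge\delta$, and $\eta(r)\le4L^2\sqrt{r/n}$ for $r\le\delta$.

### (A.3) Lists and queries

On a cube of side $r$, each $\ell_i$ differs from its value at the corner by at most $pLr$. The same is true of $q$. An index removed in Step 2.2 therefore stays strictly above or strictly below $q$ on the whole cube. So on $Q$ the function $q$ is the $(k-k_Q)$-th largest of the $\ell_i$ with $i\in I_Q$.

On $\mathcal G$ we have $|I_Q|\le CLnr$ for $r\ge1/n$. Step 2.2 consequently takes time
$$O\Big(\sum_{r\ge\beta}r^{-m}Lnr\Big)=O\big(Ln\beta^{-(p-2)}\big), \tag{6}$$
where the sum is over dyadic $r\le2$.

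**Lemma 3.** *Suppose that all $|X_i|\le L$ and $|y_B|\le L$. After preprocessing in time $O(|I_B|\log n)$, the queries of Step 2.3 can be answered correctly. On $\mathcal G$, each takes time $n\beta\rho L^{O(1)}$.*

*Proof.* Put
$$H=p\eta(\beta)\le2pL^2\beta^2,\qquad Y_i'=Y_i-y_B,\qquad Z_i'=\ell_i(v_B)-\ell_{x_B}(v_B).$$
Indices with $|Y_i'|\le1/n$ are always examined individually. On $\mathcal G$ there are $O(L)$ of them.

Group the other indices into *columns* as follows. Divide each dyadic range $(s/2,s]$ of $|Y_i'|$ into $J=\lceil\beta/\rho\rceil$ equal intervals. Classify the unit vectors $Y_i'/|Y_i'|$ by a cubic grid of mesh $\rho$. A column consists of the indices that share an interval and a grid cell. By the choice of $a$ and $b$, the number of columns is
$$O\big(J\rho^{-(p-2)}\log n\big)=O(n\beta\rho\log n).$$
Indeed, $J=O(\beta/\rho)$ and $\rho^{-3}=n$ for $p=3$, while $J\le2$ and $\rho^{-(p-1)}\le n\beta$ for $p\ge4$. Sort each column by the key $\kappa_i=Z_i'/|Y_i'|$.

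Let $v=v_B+h\in B$ and $|t|\le2H$, and consider
$$g_i=\ell_i(v)-\ell_{x_B}(v)-t=Z_i'+h\cdot Y_i'-t.$$
In a given column, let $\bar s$ be the upper end of the radial interval and let $e$ be one of the unit vectors. Then $\bar s/2\le|Y_i'|\le\bar s$ and $1-|Y_i'|/\bar s\le1/J$. With $\kappa=t/\bar s-h\cdot e$, we get
$$\Big|g_i-|Y_i'|(\kappa_i-\kappa)\Big|\le CL\beta\rho+2H/J\le w.$$
Hence $\kappa_i>\kappa+4w/\bar s$ implies $g_i>w$, and $\kappa_i<\kappa-4w/\bar s$ implies $g_i<-w$. These two groups are counted by binary search. The remaining indices have $|g_i|\le5w$ and are examined individually. On $\mathcal G$ there are $O(nw)$ of them over all columns.

Thus in time $n\beta\rho L^{O(1)}$ we count the indices with $g_i>w$ and list those with $|g_i|\le w$. This tells us whether $q(v)-\ell_{x_B}(v)$ lies above, below or in $[t-w,t+w]$. In the last case, selection gives its exact value.

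Perform a binary search over the multiples $t$ of $w$ with $|t|\le2H$. If $|q(v)-\ell_{x_B}(v)|\le H$, the multiple nearest to $q(v)-\ell_{x_B}(v)$ is among them. The search then finds $q(v)$, and one more probe at that multiple gives the required list. Otherwise the search shows that the condition fails. $\square$

### (A.4) Few slopes are nearly minimal

**Lemma 4.** *Fix $\gamma>0$. With overwhelming probability, the following holds for every $x\in K$ and every dyadic $r\in[1/n,\delta]$. At most $n^\gamma$ points $v$ of the grid $V_r=r\mathbb Z^m\cap[-1,1]^m$ satisfy*
$$N(x,v)\le\min_{V_r}N(x,\cdot)+L^3\sqrt{nr}.$$

*Proof.* The idea is to turn a nearly minimal slope into the unique minimizer by adding a few observations. The addition barely changes the law of the sample, and there is at most one unique minimizer.

*Reductions.* On $\mathcal G$, moving $x$ by $n^{-2}$ changes each count by $O(L)$. By a union bound over a net of $K$, it suffices to treat fixed $x$ and $r$ with the tolerance $\Delta_0=\lceil2L^3\sqrt{nr}\rceil$. All estimates below are uniform in $x$ and $r$.

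We may replace the sample by a Poisson process $\Pi$ of intensity $nf$, since $\Pi$ has exactly $n$ points with probability at least $c/\sqrt n$.

Split $V_r$ into $L^{9m}$ subgrids of spacing $s=L^9r$, and fix one of them, $V$. Let
$$W(\Delta)=\{v\in V:N(x,v)\le\min_VN(x,\cdot)+\Delta\}.$$
It suffices to show that $|W(\Delta_0)|<n^{\gamma/2}$ with overwhelming probability.

*Adding points.* Write $x=(y,z)$. For $v\in V$ put
$$A_v=\{x'=(y',z'):|y'-y|\le c_0,\ -c_0s/2\le\ell_{x'}(v)-\ell_x(v)<0\},$$
where the constant $c_0$ is so small that $A_v\subset U$. Then $\mu_v:=nP(A_v)\ge cns$.

A point of $A_v$ is not counted by $N(x,v)$. If $v'\in V\setminus\{v\}$, the point is counted by $N(x,v')$ whenever
$$(v'-v)\cdot(y'-y)\ge c_0|v'-v|/2.$$
Since $f$ is bounded above and below on $A_v$, a point drawn from $f$ conditioned on $A_v$ has this property with probability at least some constant $c_1>0$.

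Choose an integer $\Lambda$ with $c_1(\Lambda-1)>2$, and set
$$\Delta_j=\Lambda^j\Delta_0,\qquad \pi_j=P\big(|W(\Delta_j)|\ge n^{\gamma/2}\big).$$
Fix $j$. Let $\Pi_v$ be $\Pi$ together with $t=(\Lambda-1)\Delta_j$ independent points drawn from $f$ conditioned on $A_v$. By Chernoff's inequality and a union bound, with probability at least $1/2$ these points raise every count $N(x,v')$, $v'\ne v$, by more than $\Delta_j$. They raise no count by more than $t$.

Let $E_v$ be the set of configurations in which $v$ is the unique minimizer on $V$ and $|W(\Delta_{j+1})|\ge n^{\gamma/2}$. The preceding paragraph shows that
$$P\big(v\in W(\Delta_j),\ |W(\Delta_j)|\ge n^{\gamma/2}\big)\le2P(\Pi_v\in E_v). \tag{7}$$

*Comparing the laws.* Given the number $i$ of points in $A_v$, the processes $\Pi$ and $\Pi_v$ have the same law. The density of the law of $\Pi_v$ with respect to that of $\Pi$ is therefore
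$$i(i-1)\cdots(i-t+1)/\mu_v^t.$$
This is at most $3$ if $i\le\mu_v(1+1/t)$.

Since $j$ is fixed, $t^2=O(L^6nr)$ and hence $\mu_v/t^2\ge L^2$. The Poisson tail bound then shows that $\Pi_v$ has more than $\mu_v(1+1/t)$ points in $A_v$ with probability at most $e^{-L}$. Therefore
$$P(\Pi_v\in E_v)\le3P(\Pi\in E_v)+e^{-L}.$$
The sets $E_v$ are disjoint. Summing (7) over $v$ gives
$$n^{\gamma/2}\pi_j\le6\pi_{j+1}+2|V|e^{-L}.$$
For each fixed $j$, iteration yields $\pi_0\le(6n^{-\gamma/2})^j+O(n^me^{-L})$. As $j$ is arbitrary, $\pi_0=O(n^{-A})$ for every $A$. $\square$

### (A.5) Proof of Theorem 1 and Corollary 1

Work on $\mathcal G$ and on the event of Lemma 4 with $\gamma=\varepsilon_0^2$, in all charts.

*Correctness.* By (1), every output halfspace contains $\mathcal D_\tau$. It remains to show that each facet is found.

Let $v^*$ be a facet slope, and let $x=(y,z)$ lie on that facet. By (5), a block containing $v^*$ is neither discarded nor abandoned. So $v^*$ lies in an active cube after Step 2.4.

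Suppose that Step 2.5 divides an active cube of side $R$ containing $v^*$. Its subcubes have side $r=R/\lambda\in[1/n,\delta/\lambda^3]$. Consequently
$$R\,\eta(\delta)/\delta\le2L^2\lambda r\delta\le6\lambda^{-1/2}L^2\sqrt{r/n}=o(\eta(r)). \tag{8}$$
Let $v_1$ be the corner of a subcube containing $v^*$. Let $v$ be any corner whose value in Step 2.5 is at most that of $v_1$. By (4), (5) and (8),
$$q(v)-\ell_x(v)\le q(v_1)-\ell_x(v_1)+|(v-v_1)\cdot(y_Q-y)|\le2\eta(r).$$
Fewer than $k$ of the values $\ell_i(v)$ exceed $q(v)$. Applying (2) to a slab therefore gives
$$N(x,v)\le k+Cn\eta(r)\le k+CL^2\sqrt{nr}. \tag{9}$$
Since $N(x,\cdot)\ge k$, Lemma 4 allows at most $M$ such corners. The subcube with corner $v_1$ is therefore kept.

By induction, $v^*$ lies in a cube $Q$ that reaches Step 2.6. Its side satisfies $R<\lambda/n$, so $2pLR\le w/2$. The $p$ observations given by Lemma 1 have $\ell_i(v^*)=q(v^*)$. They belong to the list of the block and satisfy $|\ell_i(v_Q)-q(v_Q)|\le2pLR$. Step 2.6 thus outputs the halfspace of the facet.

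*Time.* Step 2.4 creates $O(n^{m/3}\lambda^{2m})$ active cubes. There are at most $1/\varepsilon_0$ further generations, so their number grows by a factor of at most $M^{1/\varepsilon_0}=O(\lambda)$. A cube needs $\lambda^m$ queries in Step 2.5. In Step 2.6 its list has $O(L\lambda)$ members by (2), so it needs $O((L\lambda)^p)$ queries.

The numbers of queries and of output halfspaces are thus at most $n^{m/3}\lambda^{3p}L^{O(1)}$. By (6) and Lemma 3, the total time is at most
$$L^{O(1)}\big(n^{1+(p-2)a}+\lambda^{3p}\,n^{m/3+1-a-b}\big).$$
Both $1+(p-2)a$ and $m/3+1-a-b$ equal $e_p$, and $\lambda^{3p}=O(n^{3\varepsilon/4})$. This proves Theorem 1.

The intersection of $s$ halfspaces in $\mathbb R^3$ has $O(s)$ faces and can be constructed in time $O(s\log s)$ (Preparata and Muller, 1979). This gives Corollary 1. $\square$

### (A.6) Proof of Theorem 2

We need a counting routine. It uses the rounding idea of the fast discrete Radon transform (Brady, 1998); see also Matheny and Phillips (2021).

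**Lemma 5.** *Let a square of side $R$ be divided dyadically into cells of side $g$, with $R/g\le n$. Given $s$ halfplanes, in time $(s+(R/g)^2)L^{O(1)}$ one can assign to each cell a number that is*

- *at most the number of halfplanes containing the cell, and*
- *at least the number containing the disk of radius $Cg\log n$ about its corner.*

*Here $s\le n$.*

*Proof.* Represent a halfplane by its signed distance function, positive inside, and descend through the dyadic squares.

On a square of side $t$, round the normal angle of each inherited function to a multiple of $g/t$. Round its value at the center to a multiple of $g$, shifted down so that the function decreases by an amount between $0$ and $Cg$ throughout the square. Count and remove the functions that are nonnegative on the square, and drop those that are negative on it. Merge identical functions, keeping their multiplicities.

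Only $O((t/g)^2)$ functions remain to be passed to the four children. Each generation therefore costs $(R/g)^2L^{O(1)}$. Assign to a cell the total counted along its chain of ancestors, including itself. A function decreases by at most $Cg\log n$ along this chain, which gives both bounds. $\square$

**The verification.** We may assume $\varepsilon<1/6$. Run the algorithm of Corollary 1, obtaining a polyhedron $\mathcal P$. By (1) and Lemma 3, $\mathcal P\supset\mathcal D_\tau$ for all data. If $\mathcal P$ is a full-dimensional polytope, put $h(v)=\max_{x\in\mathcal P}\ell_x(v)$. A maximizer can be found in logarithmic time after linear preprocessing (Dobkin and Kirkpatrick, 1990). By (1), $\mathcal P=\mathcal D_\tau$ if and only if $h\le q$ in all six charts.

To test this, continue Step 2.2 down to side $\delta/\lambda^2$, and call all resulting squares *pending*. Process a pending square $Q$ of side $R$ as follows.

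If $R<\lambda/n$, subdivide $Q$ by the lines $\ell_i=\ell_j$, $i,j\in I_Q$, and test $h\le q$ at all vertices. This suffices, because $q$ is affine on each piece and $h$ is convex.

Otherwise put $r=R/\lambda$. Choose $x\in\mathcal P$ with $\ell_x(v_Q)=h(v_Q)$, and set
$$\ell=\ell_x+\max_Q(h-\ell_x).$$
The maximum is attained at a vertex of $Q$. Apply Lemma 5 to the sets $\{\ell_i\ge\ell\}$, $i\in I_Q$, with $g$ the largest power of two not exceeding $\sqrt{r/n}$. On a cell whose number is at least $k-k_Q$, we have $q\ge\ell\ge h$. The subsquares of side $r$ that contain some other cell become pending. They obtain their lists as in Step 2.2.

If all tests succeed, return $\mathcal P$. We resort to exhaustive computation if $n$ is small, if $\mathcal P$ is not a full-dimensional polytope, if a test fails, or if the total time exceeds $n^2$. Exhaustive computation takes polynomial time, since $q_n$ is linear on each cone cut out by the planes $u\cdot(X_i-X_j)=0$. The answer is therefore always exact.

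**Expected time.** The exceptional event contributes $O(1)$ to the expectation. So we work on the event of (A.5), where $\mathcal P=\mathcal D_\tau$.

We first show that $\ell-\ell_x$ is small. Let $x'\in\mathcal D_\tau$ attain $h$ at some $v'\in Q$, and put $t=|x-x'|$.

Take any facet, with slope $v^*$ in its own chart and a point $x^*$ on it. For $\xi\in\mathcal D_\tau$ put $D(\xi)=\ell_{x^*}(v^*)-\ell_\xi(v^*)\ge0$. By (4), $\ell_\xi\le\ell_{x^*}+\eta(\delta)$ on the disk of radius $\delta$ about $v^*$. It follows that
$$\delta|\xi-x^*|\le C\big(D(\xi)+\eta(\delta)\big).$$
Applied to $x$ and $x'$, this shows that their midpoint is at distance at least $c\delta t-C\eta(\delta)$ from every facet plane. But the midpoint is within $CRt$ of the supporting plane with slope $v_Q$, because $\ell_x(v')\le\ell_{x'}(v')$. As $R\le\delta/\lambda^2$, we conclude that $t\le C\eta(\delta)/\delta$.

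Now $h(v')-\ell_x(v')\le CRt$. So (8) gives $\ell-\ell_x\le\eta(r)$.

Next let $v$ be the corner of a cell whose number is below $k-k_Q$. The gradients of the functions $\ell_i-\ell$ have norm at most $2L$. So Lemma 5 counts every $i\in I_Q$ with $\ell_i(v)\ge\ell(v)+L^2g$. Hence
$$q(v)\le\ell(v)+L^2g\le\ell_x(v)+2\eta(r),$$
and (9) holds at $v$. By (3), the corner $v_1$ of the subsquare containing this cell satisfies $N(x,v_1)\le k+L^3\sqrt{nr}$. By Lemma 4, at most $M$ subsquares of $Q$ become pending.

As in (A.5), there are $O(n^{2/3}\lambda^5)$ pending squares in total. Each has $|I_Q|=O(Ln^{2/3})$ and $(R/g)^2=O(n^{2/3})$. A terminal square has $|I_Q|=O(L\lambda)$, so its test costs $\lambda^5L^{O(1)}$. The initial lists cost $O(Ln\lambda^2/\delta)$. The total is at most $n^{4/3}\lambda^{10}L^{O(1)}=O(n^{4/3+\varepsilon})$. $\square$

### (A.7) Proof of Theorem 3

By affine equivariance we may take the standard normal distribution. Let $\Phi$ be the univariate normal distribution function, and put $s_0=\Phi^{-1}(1-\tau)>0$. Work on $\mathcal G$. Then $q_n(u)=s_0+O(\sqrt{L/n})$ for unit vectors $u$. In a chart this reads
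$$q(v)=q_0(v)+O\big(\sqrt{L/n}\big),\qquad q_0(v)=s_0\sqrt{1+|v|^2}. \tag{10}$$
Put $\omega=n^{-1/2}$ and $\theta=n^{-1/6}$.

*Step 1: many separated facets.* The ray in a unit direction $u_0$ leaves $\mathcal D_\tau$ at a point $x=su_0$ with $s=s_0+o(1)$. Let $u$ be the unit normal of a facet containing $x$, at angle $\alpha$ from $u_0$. The closed halfspaces beyond $x$ in the directions $u$ and $u_0$ contain at most $k+2$ and at least $k$ observations, respectively. Yet
$$F(x,u)-F(x,u_0)=\Phi(s)-\Phi(s\cos\alpha)\ge c\alpha^2.$$
By (2), $cn\alpha^2\le C\sqrt{Ln\alpha}+CL$. Thus $\alpha\le C(L/n)^{1/3}$.

Apply this to a grid of directions. We obtain a set $\mathcal F\subset[-1,1]^2$ of at least $cn^{2/3}/L^2$ facet slopes, at mutual distances at least $Ln^{-1/3}$.

*Step 2: many isolated incidences.* Call $(v,i)$ an *incidence* if
$$v\in\mathcal F,\qquad Y_i\in[0,1]\times[s_0+1,s_0+2],\qquad 0<\ell_i(v)-q(v)\le\omega.$$
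By (2), each $v\in\mathcal F$ has at least $c\sqrt n$ incidences. Call an incidence $(v,i)$ *isolated* if there is no other incidence $(v',i)$ with $|v-v'|\le\theta$.

The observations incident with two slopes at distance $t\le\theta$ lie in a parallelepiped of volume at most $C\omega^2/t$. By (2) there are at most $C/t$ of them. By the separation of $\mathcal F$,
$$\sum_{v'\in\mathcal F,\ 0<|v'-v|\le\theta}\frac{C}{|v'-v|}\le\frac{C\theta}{(Ln^{-1/3})^2}=\frac{C\sqrt n}{L^2}.$$
So most incidences of each $v$ are isolated. In total there are at least $cn^{7/6}/L^2$ isolated incidences.

*Step 3: curvature.* Fix an index $i$ that has an incidence, and put $\varphi=q_0-\ell_i$. On $[-1,1]^2$, the Hessian of $\varphi$ is at least $cI$, its gradient is bounded, and $\partial_2\varphi\le-1$. By (10), $|\varphi|\le C\sqrt{L/n}=o(\theta^2)$ at every incident slope. It follows that two slopes in isolated incidence with $i$ differ by at least $c\theta$ in their first coordinates.

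Take three such slopes $v^-,v,v^+$, with first coordinates increasing by $t_1,t_2\ge c\theta$. Define the chord inclinations
$$\sigma^-=\frac{v_2-v_2^-}{t_1},\qquad \sigma^+=\frac{v_2^+-v_2}{t_2}.$$
Let $\bar v$ be the point of the segment $v^-v^+$ with the same first coordinate as $v$. Strong convexity gives $\varphi(\bar v)\le\varphi(v)-ct_1t_2$. The bounds on $\partial_2\varphi$ then give $\bar v_2-v_2\ge ct_1t_2$. Since $\bar v_2-v_2=t_1t_2(\sigma^+-\sigma^-)/(t_1+t_2)$, we obtain
$$\sigma^+-\sigma^-\ge c\theta. \tag{11}$$

*Step 4: one rectangle.* We claim that a rectangle $(\mathcal A,\mathcal B)$ contains at most $2|\mathcal B|+CL|\mathcal A|$ isolated incidences.

For each observation in $\mathcal B$, order its isolated incidences in the rectangle by first coordinate. The first and last ones account for at most $2|\mathcal B|$.

Fix a slope $v$ from $\mathcal A$. Let $\mathcal B_v$ be the set of indices $j$ for which $v$ occurs in this order, but neither first nor last. For $j\in\mathcal B_v$, the two neighbors of $v$ define inclinations $\sigma_j^\pm$ as in Step 3. If $\mathcal B_v$ is nonempty, choose $i\in\mathcal B_v$ with the smallest value of $\kappa=\sigma_i^+-\sigma_i^-$.

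For $j\in\mathcal B_v$, let $g=\ell_i-\ell_j$, with gradient $(g_1,g_2)$. Both observations lie beyond all planes of $\mathcal A$. Hence $g\le\omega$ at the three slopes belonging to $i$, and $g\ge-\omega$ at the three belonging to $j$. In particular $|g(v)|\le\omega$. Taking difference quotients from $v$, we get, with $\zeta=C\omega/\theta$,
$$g_1+g_2\sigma_i^+\le\zeta,\quad g_1+g_2\sigma_i^-\ge-\zeta,\quad g_1+g_2\sigma_j^+\ge-\zeta,\quad g_1+g_2\sigma_j^-\le\zeta.$$
The first two inequalities give $g_2\le2\zeta/\kappa$. The last two, together with the choice of $i$, give $g_2\ge-2\zeta/\kappa$. Therefore
$$|g(v)|\le\omega,\qquad |g_2|\le2\zeta/\kappa,\qquad -\zeta\le g_1+g_2\sigma_i^-\le3\zeta.$$
The map from $X_j$ to $(g(v),\,g_2,\,g_1+g_2\sigma_i^-)$ is affine and preserves volume. By (11), all $X_j$ with $j\in\mathcal B_v$ lie in one parallelepiped of volume
$$32\,\omega\zeta^2/\kappa\le C\omega^3/\theta^3=C/n.$$
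Now (2) gives $|\mathcal B_v|\le CL$, which proves the claim.

A cover contains all isolated incidences. Its size is thus at least $cn^{7/6}/L^3\ge n^{7/6}/\log^7n$.

*Step 5: a small cover.* Work on the event of (A.5), and assign each facet to a block in which it is found. Use three kinds of rectangles.

1. For each cube of Step 2.2, pair the observations added to its counter with the facets assigned to blocks inside it.
2. The last probe of the query for a facet counts a terminal segment of each sorted column. Split this segment into $O(\log n)$ dyadic intervals of the column. Pair each such interval with all facets that use it.
3. Use a single pair for each individually examined observation that lies beyond the facet.

These rectangles form a cover. Each member of a column lies in $O(\log n)$ dyadic intervals. So (6), Lemma 3 and the bound on the number of queries in (A.5) show that the size is $O(n^{7/6+\varepsilon})$. $\square$

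### (A.8) Log-concave densities satisfy the conditions

Let $f$ be log-concave and $0<\tau<\sup d$. Condition (C1) is a standard property of such densities. The set $\{d\ge\tau\}$ is compact and lies in the interior of the support, where $f$ is continuous and positive. So (C2) holds, and we may choose $U$ and $r_1>0$ such that $f\ge c$ within distance $r_1$ of $U$.

For (C3), choose coordinates with $x=0$ and $u=(0,1)$, and regard $h\ne0$ as a vector of $\mathbb R^m$. For $\xi=(y,z)$ write $\bar\xi=(y,-z)$. The second difference in (C3) equals
$$\int_W\big(f(\bar\xi)-f(\xi)\big)\,d\xi,\qquad W=\{0\le z\le|h\cdot y|\}.$$
Put $\kappa=2|h|/r_1$ and $T(\xi)=\xi/(1+\kappa|\xi|)$. The map $T$ sends $W$ injectively into itself, with Jacobian $(1+\kappa|\xi|)^{-p-1}$. With $t=\kappa|\xi|/(1+\kappa|\xi|)$,
$$T(\xi)=(1-t)\bar\xi+t\Big(0,\frac{2z}{\kappa|\xi|}\Big).$$
For $\xi\in W$ the last point has norm at most $r_1$. Log-concavity and boundedness of $f$ give
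$$f(T\xi)\ge f(\bar\xi)^{1-t}c^t\ge f(\bar\xi)(1-C\kappa|\xi|).$$
After a change of variables, the second difference is at most $C\kappa\int_W|\xi|f(\bar\xi)\,d\xi$. By (C1), this is at most $C|h|^2$.

For a normal density this argument applies to any bounded $U$. Condition (C3) is preserved under mixing, so finite normal mixtures also satisfy (C1)–(C3). $\square$
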